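# Perturbed Momentum Methods Need a Squared Logarithm to Escape Saddle Points in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient-free methods leave saddle points either by random perturbation or by negative curvature finding. Zhang & Gu (2023) accelerated both techniques. Their bounds for finding an $\epsilon$-approximate second-order stationary point are $\mathcal O(d\epsilon^{-7/4}\log^6 d)$ and $\mathcal O(d\epsilon^{-7/4}\log d)$ function queries, respectively. We determine how much of this gap can be closed.

We consider momentum methods with step sizes at most $2/\ell$, momentum parameters in $[0,1]$, isotropic perturbations of bounded radius and accurate coordinate-wise gradient estimates. For small $\epsilon$ and polynomially large $d$, we construct one function on which all of them need $\Omega(d\epsilon^{-7/4}\log^2 d)$ queries. This holds for every rule that chooses the step sizes, momenta and restarts, even a rule that knows the function and the future perturbations. The function contains a stopwatch: a group of coordinates whose own motion measures how much the method has amplified its perturbations. A restarted heavy-ball method attains the bound. In this regime, random perturbation therefore costs exactly one more logarithm than the known rate of negative curvature finding.

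## 1 Introduction

We consider the problem

$$\min_{\mathbf x\in\mathbb R^d} f(\mathbf x),\tag{1}$$

where $f$ is non-convex with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian, and gradients are estimated from function values. The goal is an $\epsilon$-approximate second-order stationary point (SOSP, Definition 2).

The simplest way to leave a saddle point is to add noise and keep descending. Jin et al. (2017) showed that perturbed gradient descent needs $\mathcal O(\epsilon^{-2}\log^4d)$ iterations. Jin et al. (2018) obtained $\mathcal O(\epsilon^{-7/4}\log^6d)$ with accelerated gradient descent (AGD), and Li & Lin (2022) combined perturbations with restarts. The other way is to compute a direction of negative curvature, which gives $\mathcal O(\epsilon^{-7/4}\log d)$ iterations (Allen-Zhu & Li, 2018; Zhang & Li, 2021).

Zhang & Gu (2023) brought both accelerated techniques to the zeroth-order setting. Their Algorithm 1 (ZO-Perturbed-AGD) and Algorithm 3 (ZO-Perturbed-AGD-ANCF) share the estimator, step size and momentum, yet the two guarantees differ by $\log^5d$. Comparing upper bounds cannot tell whether this difference is real. A sharper analysis or a better restart rule might remove it.

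The known lower bounds do not decide the question. Simchowitz et al. (2018) proved that one factor $\log d$ is necessary for computing a leading eigenvector from matrix-vector products. Zhou (2026) and Zhang et al. (2026) proved that $\Omega(\epsilon^{-7/4})$ gradients are necessary for first-order stationarity, for deterministic and randomized algorithms respectively. These bounds apply to both techniques alike. The example of Du et al. (2017) is slow for gradient descent without perturbations.

Table 1: Function queries for finding an $\epsilon$-approximate SOSP, for small $\epsilon$ and polynomially large $d$.

| Method | Reference | Main technique | Function queries |
|---|---|---|---|
| ZO-Perturbed-AGD | Zhang & Gu (2023) | Random perturbation | $\mathcal O(d\epsilon^{-7/4}\log^6d)$ |
| ZO-Perturbed-AGD-ANCF | Zhang & Gu (2023) | Negative curvature finding | $\mathcal O(d\epsilon^{-7/4}\log d)$ |
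| Every method of Definition 4 that uses Eq. (2) | **Theorem 1** | Random perturbation | $\Omega(d\epsilon^{-7/4}\log^2d)$ |
| Algorithm 1 below | **Theorem 2** | Random perturbation | $\mathcal O(d\epsilon^{-7/4}\log^2d)$ |

**Contributions**

- Our main result is the lower bound in Table 1. It covers every method that never reduces the weight of a past gradient, lets this weight grow at most linearly at rate $2/\ell$, and meets the perturbation and accuracy conditions of Definition 4. The weights may depend on anything. The bound also holds for ZO-Perturbed-AGD with its negative curvature exploitation step. To our knowledge, no earlier lower bound separates the two techniques of Table 1.
- To handle arbitrary rules, we show that three layers of coordinates can record the amplification produced by any such method, up to a fixed power. They fit into a smooth potential at almost no cost in function value.
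- We show that the exponent 2 is sharp for this class.

The lower bound concerns a class of methods. It cannot hold for all algorithms, because negative curvature finding beats it.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_\infty$ for the maximum norm. The letters $c,C$ and the symbols $\mathcal O,\Omega$ involve only absolute constants.

Fix a smooth nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,0]$ and $\sigma=1$ on $[1,\infty)$. Put

$$\operatorname{sat}(x)=\int_0^x\big(1-\sigma(|y|-1)\big)\,dy,\qquad \operatorname{sat}_R(x)=R\operatorname{sat}(x/R).$$

Thus $\operatorname{sat}_R$ is nondecreasing, equals the identity on $[-R,R]$, and is bounded by $2R$ in absolute value.

### 2.2 Definitions

**Definition 1.** *The class $\mathcal F(\ell,\rho,\Delta_f)$ consists of the functions on $\mathbb R^d$ with $\ell$-Lipschitz gradient, $\rho$-Lipschitz Hessian and $f(\mathbf x_0)-\inf f\le\Delta_f$.*

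**Definition 2.** *A point $\mathbf x$ is an $\epsilon$-approximate SOSP if $\|\nabla f(\mathbf x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2f(\mathbf x))\ge-\sqrt{\rho\epsilon}$.*

Set $\kappa=\ell/\sqrt{\rho\epsilon}$ and $K=\Delta_f\sqrt{\rho/\epsilon^3}$, so that

$$K\sqrt\kappa=\Delta_f\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}.$$

Replacing $f$ by $\sqrt{\rho/\epsilon^3}\,f(\mathbf x_0+\sqrt{\epsilon/\rho}\,\mathbf x)$ gives $\rho=\epsilon=1$, $\ell=\kappa$, $\Delta_f=K$ and $\mathbf x_0=\mathbf 0$. All proofs use these normalized units.

### 2.3 Zeroth-Order Gradient Estimator

The central difference estimator uses $2d$ function values:

$$\hat\nabla f(\mathbf x)=\sum_{i=1}^d\frac{f(\mathbf x+\mu\mathbf e_i)-f(\mathbf x-\mu\mathbf e_i)}{2\mu}\mathbf e_i.\tag{2}$$

**Lemma 1** (Zhang & Gu (2023), Lemma 1 and its proof)**.** *If the Hessian of $f$ is $\rho$-Lipschitz, then $\|\hat\nabla f(\mathbf x)-\nabla f(\mathbf x)\|_\infty\le\rho\mu^2/6$.*

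### 2.4 Perturbed Momentum Methods

**Definition 3.** *An array $h=(h_{t,k})_{t,k\ge0}$ is monotone if $h_{t,k}=0$ for $t\le k$ and $h_{t,k}$ is nondecreasing in $t$.*

**Definition 4.** *A perturbed momentum method generates points*

$$\mathbf y_t=\mathbf x_0+\sum_{k\le t}r_k\boldsymbol\xi_k-\sum_{k<t}h_{t,k}\,\mathbf g_k\tag{3}$$

*and outputs a point of their convex hull, where*

1. *$h$ is monotone and $h_{t,k}\le2(t-k)/\ell$;*
2. *the $\boldsymbol\xi_k$ are independent and uniform on the unit sphere, and $0\le r_k\le d^{1/8}\sqrt{\epsilon/\rho}$;*
3. *$\|\mathbf g_k-\nabla f(\mathbf y_k)\|_\infty\le d^{-1/4}\epsilon$.*

*Subject to these conditions, $h$, $r_k$ and $\mathbf g_k$ may depend arbitrarily on $f$ and on the whole sequence $(\boldsymbol\xi_k)$.*

Condition 3 holds for exact gradients, and for Eq. (2) whenever $\mu\le d^{-1/8}\sqrt{\epsilon/\rho}$.

To see what Condition 1 covers, consider

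$$\mathbf v_{t+1}=\beta_t\mathbf v_t-\eta_t\mathbf g_t,\qquad\mathbf x_{t+1}=\mathbf x_t+\mathbf v_{t+1},\qquad\mathbf v_0=\mathbf 0,$$

with arbitrary $\eta_t\in[0,2/\ell]$ and $\beta_t\in[0,1]$. The weight of $\mathbf g_k$ in $\mathbf x_t$ is $\eta_k\sum_{i=k}^{t-1}\beta_{k+1}\cdots\beta_i$, which satisfies the condition. This includes gradient descent, the heavy-ball method and all momentum restarts.

Nesterov's method evaluates the gradient at $\mathbf x_t+\beta_t\mathbf v_t$. It fits Definition 4 if each iteration is listed as three points: $\mathbf x_t$ before perturbation, $\mathbf x_t$ after perturbation, and the extrapolated point. Gradients at the first two receive weight zero.

### 2.5 Growth Factor

For a monotone array $h$ and a nonnegative sequence $c=(c_k)$, define

$$\tau_t[c]=\sum_{k<t}h_{t,k}c_k,\qquad G_t[c]=1+\sum_{k<t}h_{t,k}c_kG_k[c].\tag{4}$$

We omit $c$ when $c\equiv1$. Then $\tau_t$ is the distance that the method travels down a unit slope. The growth factor $G_t$ is the amplification it produces along a direction of curvature $-1$.

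**Lemma 2.** *Let $h$ be monotone, let $c,c'\ge0$, and let $\zeta\ge0$.*

*(a) If $X_t\le\zeta+\sum_kh_{t,k}c_kX_k$ for all $t$, then $X_t\le\zeta G_t[c]$. The same holds with both inequalities reversed. Also, $G_t[c]$ is nondecreasing in $c$.*

*(b) $G_t[c]\le G_{t+1}[c]\le G_t[c]\exp(\tau_{t+1}[c]-\tau_t[c])$.*

*(c) $G_t[c+c']\le G_t[c]\,G_t[c']$.*

## 3 Hard Function Description

A perturbation has a polynomially small component along the escape direction. It must therefore be amplified by $e^{\Omega(L)}$, where $L\asymp\log d$. A slope of $1/L$ drags the iterate a constant distance before this happens, and over that distance the Hessian can exchange the escape direction for a new one. Each exchange uses $\mathcal O(1/L)$ of the function value, so about $KL$ exchanges are affordable.

The difficulty is that a method can raise its momentum and run down these slopes quickly. We need to hold it for $L\sqrt\kappa$ iterations before each exchange, and still release it before a perturbation has grown. The right moment depends on the weights, which are unknown. We let the function measure them.

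### 3.1 A Stopwatch

Let $L$ be a large integer, and set $T=4L^2$, $\omega=1/100$ and $m=100(T+2)$. For $0\le i\le m$, let

$$\chi_i(\tau)=\sigma(\tau/\omega-i+1)-\sigma(\tau/\omega-i).$$

These functions are nonnegative and sum to one on $[0,T+2]$. Moreover, $\chi_i(\tau)=0$ unless $|\tau-i\omega|<\omega$.

The *reading* of a monotone array at time $t$ is $(\tau_t,\mathbf w(t),\mathbf W(t))$, where

$$w_i(t)=\sum_{k<t}h_{t,k}\chi_i(\tau_k),\qquad W_{il}(t)=\sum_{k<t}h_{t,k}\chi_l(\tau_k)\,w_i(k).\tag{5}$$

Each of the three layers is the displacement caused by a force that depends only on the earlier layers. The next lemma says that readings of polynomial accuracy determine an exponentially large growth factor up to a fixed power.

**Lemma 3.** *Let $\delta_*=\omega^2/((m+1)^2(T+1))$. Let $h,h'$ be monotone, with $\tau'_{t'}\le T$. If the reading of $h$ at time $t$ and that of $h'$ at time $t'$ differ by at most $\delta_*$ in every entry, then $G_t\le2(G'_{t'})^4$.*

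We can therefore build a potential with a trigger $\Gamma$ that responds to the growth factor.

**Lemma 4** (Stopwatch)**.** *For every large $L$ there are a dimension $M=\mathcal O(L^4)$, a number $s\in[L^{-C},1]$, and smooth functions $P:\mathbb R^M\to\mathbb R$ and $\Gamma:\mathbb R^M\to[0,1]$ with the following properties. The function*

$$Z(a,\mathbf q)=P(\mathbf q)+s\,\Gamma(\mathbf q)\operatorname{sat}_4(a)$$

*and its derivatives up to order three have norm at most $1/L$. The derivative $\partial Z/\partial q_1$ is nonnegative everywhere, and is at least $s$ wherever $\Gamma<1$. Moreover, let $h$ be monotone, let $a(k)$ be arbitrary, and suppose that at all times*

$$\Big\|\mathbf q(t)-\sum_{k<t}h_{t,k}\nabla_{\mathbf q}Z(a(k),\mathbf q(k))\Big\|_\infty\le s.\tag{6}$$

*(a) If $\tau_t\le4L^2$ and $G_t\le2e^{3L}$, then $\Gamma(\mathbf q(t))=0$.*

*(b) If $\Gamma(\mathbf q(t))<1$, then $G_t\le32e^{12L}$.*

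### 3.2 A Chain of Saddle Regions

We join $n$ stages by smooth gates, a device familiar from Carmon et al. (2020). Stage $j$ has an escape coordinate $u_j$, a *lever* $a_j$ and a stopwatch $\mathbf q_j\in\mathbb R^M$.

Let $\lambda=L^{-1/2}$. Define the even function $\phi$ by $\phi(0)=0$ and

$$\phi'(a)=\lambda^2\operatorname{sat}(a/\lambda)\big(1-\sigma(|a|-3)\big).$$

Then $0\le\phi\le8/L$ and $|\phi'(a)|\le|a|$. Also, $\phi'\ge0$ on $[0,\infty)$, and $\phi'(a)\ge\min\{\lambda a,\lambda^2\}$ on $[0,3]$.

With the constant $a_0=2$, put

$$S(a,\mathbf q)=\phi(a)+Z(a,\mathbf q)+\frac1L,\qquad \pi_j=\sigma(a_{j-1}-1),\qquad\psi_j=\pi_j\big(1-\sigma(a_j-2)\big).$$

Note that $0\le S\le10/L$. The hard function is

$$F=-\sum_{j=1}^n\pi_j\,S(a_j,\mathbf q_j)-\frac12\big(1-\sigma(\|\mathbf u\|^2-1)\big)\sum_{j=1}^n\psi_ju_j^2.\tag{7}$$

When the gate $\pi_j$ opens, $u_j$ becomes an escape direction and stopwatch $j$ starts. The lever rests at an unstable equilibrium until the trigger pushes it. It then slides forward, opens the next gate, and switches off the curvature of $u_j$.

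**Lemma 5.** *The second and third derivatives of $F$ are bounded in norm by an absolute constant $C_0\ge1$, and $-1-10n/L\le F\le0$. If $\|\mathbf u\|<1$ and $a_n\le2$, then $\lambda_{\min}(\nabla^2F)\le-1$.*

For the next two lemmas, let $d$ be sufficiently large and set

$$L=\lfloor(\log d)/1000\rfloor,\qquad\zeta=d^{-1/5},\qquad\nu=d^{1/40}\zeta.$$

Assume $n,N\le d^{1/1000}$ and $\kappa\ge1$. Let $\mathbf y_0,\dots,\mathbf y_N$ be any sequence such that, for some monotone $h$,

$$h_{t,k}\le\frac{4(t-k)}\kappa,\qquad\Big\|\mathbf y_t+\sum_{k<t}h_{t,k}\nabla F(\mathbf y_k)\Big\|_\infty\le\frac\zeta2.\tag{8}$$

We write $u_j(t)$, $a_j(t)$, $\pi_j(t)$ and so on for the values at $\mathbf y_t$.

**Lemma 6** (No escape)**.** *For all $j$ and $t\le N$, we have $|u_j(t)|\le\nu$ and $a_j(t)\ge-\nu$.*

**Lemma 7** (No shortcut)**.** *For all $t\le\min\{N,nL\sqrt\kappa\}$, we have $a_n(t)\le1$.*

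These lemmas lead to the main result.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following holds. Assume $\kappa\ge C$, $K\ge C$ and $d\ge(\ell\Delta_f/\epsilon^2)^C$. There is a function $f\in\mathcal F(\ell,\rho,\Delta_f)$ such that, with probability at least $1-1/d$, simultaneously for all methods of Definition 4, every point $\mathbf x$ in the convex hull of*

$$\Big\{\mathbf y_t:\ t\le c\,\frac{\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\log^2d\Big\}$$

*satisfies $\lambda_{\min}(\nabla^2f(\mathbf x))\le-2\sqrt{\rho\epsilon}$. In particular, such a method using Eq. (2) needs*

$$\Omega\Big(\frac{d\,\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\log^2d\Big)$$

*function queries to find an $\epsilon$-approximate SOSP.*

**Proof outline.** Appendix B constructs the stopwatch. In Appendix C, Lemma 4(b) shows that each escape direction is switched off before its perturbations become large. Lemma 4(a) shows that each of the $\Theta(KL)$ stages lasts at least $L\sqrt\kappa$ iterations.

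ZO-Perturbed-AGD is Nesterov's method with $\eta=1/(4\ell)$, $\beta=1-1/(4\sqrt\kappa)$ and occasional perturbations. It also calls a negative curvature exploitation step when $\mathbf x_t$ and $\tilde{\mathbf x}_t=\mathbf x_t+\beta\mathbf v_t$ satisfy

$$f(\mathbf x_t)\le f(\tilde{\mathbf x}_t)+\langle\hat\nabla f(\tilde{\mathbf x}_t),\mathbf x_t-\tilde{\mathbf x}_t\rangle-\frac{\sqrt{\rho\epsilon}}8\|\mathbf x_t-\tilde{\mathbf x}_t\|^2.\tag{9}$$

That step is undefined for $\mathbf v_t=\mathbf 0$, and we take it to be skipped in this case.

**Corollary 1.** *Under the assumptions of Theorem 1, its lower bound also holds for ZO-Perturbed-AGD, with any perturbation times, any radius $r\le d^{1/8}\sqrt{\epsilon/\rho}$ and any smoothing parameters $\mu\le d^{-1/8}\sqrt{\epsilon/\rho}$.*

**Remark 1.** ZO-Perturbed-AGD-ANCF lies outside Definition 4. It subtracts the gradient measured at the saddle point, renormalizes its iterates, and takes a long step along the direction it finds. Theorem 1 shows that no choice of weights within Definition 4 can replace these operations.

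## 4 A Matching Algorithm

Algorithm 1 shows that the exponent in Theorem 1 cannot be raised. Its restart and averaging rules are adapted from Li & Lin (2022). In normalized units, with failure probability $\delta$ and a large constant $C$, set

$$\begin{gathered}\eta=\frac1{4\kappa},\quad\theta=\frac1{4\sqrt\kappa},\quad\beta=1-\theta,\quad B=\frac1{100},\quad\Lambda=\log\frac{3d\kappa K}\delta,\quad\mathscr T=2\Big\lceil\frac{C\Lambda}\theta\Big\rceil,\\ \mathscr E=\frac{\sqrt\kappa B^2}{4\mathscr T},\quad r=\frac{\mathscr E}{4\kappa K},\quad J=\Big\lfloor\frac{2K}{\mathscr E}\Big\rfloor+1,\quad r_*=\frac{\delta r}{J\sqrt d},\quad\mu^2=\frac{r_*}{20\mathscr T\sqrt d}.\end{gathered}\tag{10}$$

**Algorithm 1** Zeroth-Order Perturbed Heavy Ball with Restarts

1. Let $\mathbf z$ be the initial point.
2. Start an epoch: $\mathbf x_0\sim\mathrm{Unif}(\mathbb B_{\mathbf z}(r))$, the ball of radius $r$ around $\mathbf z$, and $\mathbf v_0\leftarrow\mathbf 0$.
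3. For $t=1,\dots,\mathscr T$:
   - Set $\mathbf v_t\leftarrow\beta\mathbf v_{t-1}-\eta\hat\nabla f(\mathbf x_{t-1})$ and $\mathbf x_t\leftarrow\mathbf x_{t-1}+\mathbf v_t$.
   - If $\sum_{k\le t}\|\mathbf v_k\|^2>B^2/\mathscr T$, set $\mathbf z\leftarrow\mathbf x_t-\eta\hat\nabla f(\mathbf x_t)$ and go to Line 2.
4. Choose $t^*\in(\mathscr T/2,\mathscr T]$ minimizing $\|\mathbf v_t\|$. Return the average of $\mathbf x_0,\dots,\mathbf x_{t^*-1}$.

**Lemma 8** (Restart)**.** *If an epoch ends with a restart at $\mathbf z^+$, then $f(\mathbf z^+)\le f(\mathbf x_0)-\mathscr E$.*

**Lemma 9** (Negative curvature)**.** *If $\lambda_{\min}(\nabla^2f(\mathbf z))\le-1/2$, then the epoch from $\mathbf z$ reaches Line 4 with probability at most $\delta/J$.*

**Theorem 2.** *Let $f\in\mathcal F(\ell,\rho,\Delta_f)$, $\kappa,K\ge1$ and $\delta\in(0,1)$. Algorithm 1 satisfies Definition 4. With probability at least $1-\delta$ it returns an $\epsilon$-approximate SOSP. Its number of function queries is*

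$$\mathcal O\Big(\frac{d\,\Delta_f\ell^{1/2}\rho^{1/4}}{\epsilon^{7/4}}\log^2\frac{3d\ell\Delta_f}{\delta\epsilon^2}\Big).$$

For constant $\delta$, this matches Theorem 1 throughout the range of that theorem.

## 5 Conclusion

For small $\epsilon$ and polynomially large $d$, the optimal query complexity of the methods of Definition 4 with central differences is $\Theta(d\epsilon^{-7/4}\log^2d)$. Of the five logarithms between the two bounds of Zhang & Gu (2023), four can be removed within this class and the fifth cannot. Our constants are very large, so the result is asymptotic. Low dimensions and methods with steps much longer than $1/\ell$ are not covered.

# Appendix

## A Auxiliary Lemma

**Proof of Lemma 2.** Part (a) follows by induction on $t$, since $h\ge0$.

For (b), write $\Delta h_k=h_{t+1,k}-h_{t,k}\ge0$. Then

$$G_{t+1}[c]-G_t[c]=\sum_{k\le t}\Delta h_k\,c_kG_k[c]\ge0.$$

So $G[c]$ is nondecreasing, and the sum is at most $G_t[c](\tau_{t+1}[c]-\tau_t[c])$.

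For (c), let $X_t=G_t[c]G_t[c']$. Both factors are nondecreasing, so

$$X_{t+1}-X_t\ge G_t[c']\sum_{k\le t}\Delta h_kc_kG_k[c]+G_t[c]\sum_{k\le t}\Delta h_kc'_kG_k[c']\ge\sum_{k\le t}\Delta h_k(c_k+c'_k)X_k.$$

Summing over time gives $X_t\ge1+\sum_kh_{t,k}(c_k+c'_k)X_k$. Now apply (a). □

## B Proof of the Stopwatch Lemmas

### B.1 Proof of Lemma 3

We have $\tau_t\le T+1$. Hence $\sum_iw_i(k)=\tau_k$ for $k\le t$. Each $w_i$ is nondecreasing, so

$$\|\mathbf w(k_1)-\mathbf w(k_2)\|_1=|\tau_{k_1}-\tau_{k_2}|\qquad(k_1,k_2\le t).\tag{11}$$

The same holds for $h'$ up to time $t'$.

Call $k\le t$ *good* if $\|\mathbf w(k)-\mathbf w'(k')\|_1\le5\omega$ for some $k'\le t'$. In that case also $|\tau_k-\tau'_{k'}|\le5\omega$. The time $t$ is good, because $(m+1)\delta_*\le\omega$.

*Step 1: the other times have little weight.* Let $\delta_1=\omega/(m+1)$, and suppose that $w_l(t)\ge\delta_1$. Then $w'_l(t')>0$.

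By Eq. (5), the vector $\bar{\mathbf w}=(W_{il}(t)/w_l(t))_i$ is a convex combination of the $\mathbf w(k)$ with $k<t$ and $\chi_l(\tau_k)>0$. By Eq. (11), it is within $2\omega$ of each of them in $\|\cdot\|_1$. The same holds for the corresponding vector $\bar{\mathbf w}'$, whose entries are at most $T$. Moreover,

$$\|\bar{\mathbf w}-\bar{\mathbf w}'\|_1\le(m+1)\frac{\delta_*+T\delta_*}{\delta_1}=\omega.$$

Thus every $k<t$ with $\chi_l(\tau_k)>0$ is good. Since the $\chi_l$ sum to one,

$$\sum_{k\text{ not good}}h_{t,k}\le\sum_{l:\,w_l(t)<\delta_1}w_l(t)\le\omega.\tag{12}$$

*Step 2: transfer of the growth bound.* Let $V_k=G'_k[4]$. By Lemma 2(b), we can interpolate these values by a nondecreasing function $\Psi:\mathbb R\to[1,V_{t'}]$ such that $\log\Psi$ is 4-Lipschitz and $\Psi(\tau'_k)=V_k$ for $k\le t'$. For $k'\le t'$,

$$\sum_iw'_i(k')\Psi(i\omega)\le e^{4\omega}\sum_ph'_{k',p}V_p\le\frac{e^{4\omega}}4\Psi(\tau'_{k'}).$$

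Let $k$ be good, with partner $k'$. If $w_i(k)>0$, then $i\omega\le\tau_k+\omega$. Therefore

$$\begin{aligned}\sum_ph_{k,p}\Psi(\tau_p)&\le e^{4\omega}\sum_iw_i(k)\Psi(i\omega)\le e^{4\omega}\Big(\frac{e^{4\omega}}4\Psi(\tau'_{k'})+5\omega\Psi(\tau_k+\omega)\Big)\\&\le\Big(\frac{e^{28\omega}}4+5\omega e^{8\omega}\Big)\Psi(\tau_k)\le0.4\,\Psi(\tau_k).\end{aligned}$$

We show by induction that $G_k\le2\Psi(\tau_k)$ for good $k$. In Eq. (4), bound the good terms by the induction hypothesis. Bound the others using Eq. (12), $h_{k,p}\le h_{t,p}$ and $G_p\le G_k$. This gives

$$G_k\le1+0.8\,\Psi(\tau_k)+\omega G_k,$$

which completes the induction because $\Psi\ge1$. Finally, $G_t\le2V_{t'}\le2(G'_{t'})^4$ by Lemma 2(c). □

### B.2 Proof of Lemma 4

*The trigger.* Readings lie in $\mathbb R^M$, where $M=1+(m+1)+(m+1)^2$. Let $\mathcal A$ be the set of readings of all monotone arrays at all times with $\tau_t\le T$ and $G_t\le2e^{3L}$.

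Measure distances in $\|\cdot\|_\infty$. Convolve the indicator of $\{\operatorname{dist}(\cdot,\mathcal A)>\delta_*/4\}$ with a product of smooth probability densities, each a fixed bump rescaled to $[-\delta_*/8,\delta_*/8]$. The resulting function $\Gamma_0$ vanishes within distance $\delta_*/8$ of $\mathcal A$, and equals one at distance at least $\delta_*/2$. Its derivatives up to order three are bounded by a fixed power of $L$.

*The potential.* Let $s_1=L^{-b}$ for a large absolute constant $b$. Put $s_2=s_1^4$, $s_3=s_2^4$ and $s=s_3^4$. Write

$$\mathbf q=(q_1,\mathbf q^{(2)},\mathbf q^{(3)})=(s_1\hat\tau,\ s_2\hat{\mathbf w},\ s_3\hat{\mathbf W}).$$

Define $\Gamma(\mathbf q)=\Gamma_0(\hat\tau,\hat{\mathbf w},\hat{\mathbf W})$ and

$$P=s_1\operatorname{sat}(q_1)+s_2\sum_i\operatorname{sat}(q^{(2)}_i)\chi_i(\hat\tau)+s_3\sum_{i,l}\operatorname{sat}(q^{(3)}_{il})\,\chi_l(\hat\tau)\operatorname{sat}_{T+3}(\hat w_i).$$

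We write $\mathcal O^*(s_1)$ for a quantity bounded by $L^Cs_1$, with $C$ independent of $b$. The four terms of $Z$, with their derivatives up to order three, are bounded by a fixed power of $L$ times

$$s_1,\qquad s_2/s_1^3,\qquad s_3/s_2^3,\qquad s/s_3^3,$$

respectively. All these bounds are $\mathcal O^*(s_1)$, so their sum is at most $1/L$ for large $b$.

If $\hat\tau\in[-1,T+3]$, then $\partial Z/\partial q_1=s_1(1+\mathcal O^*(s_1))\ge s$. Outside this interval, all $\chi_i$ vanish and $\Gamma=1$, so $\partial Z/\partial q_1=s_1\operatorname{sat}'(q_1)\ge0$. This proves the claims about $\partial Z/\partial q_1$.

*The coordinates track the reading.* Suppose that before time $t$ we have $|\hat\tau|,|\hat w_i|\le T+3$ and $|\hat W_{il}|\le(T+3)^2$. Then every saturation in $P$ is in its linear range. Dividing each layer of Eq. (6) by its scale gives, at all times up to $t$,

$$\begin{aligned}\hat\tau(t)&=\sum_kh_{t,k}\big(1+\mathcal O^*(s_1)\big)+\mathcal O^*(s_1),\\ \hat w_i(t)&=\sum_kh_{t,k}\big(\chi_i(\hat\tau(k))+\mathcal O^*(s_1)\big)+\mathcal O^*(s_1),\\ \hat W_{il}(t)&=\sum_kh_{t,k}\big(\chi_l(\hat\tau(k))\hat w_i(k)+\mathcal O^*(s_1)\big)+\mathcal O^*(s_1).\end{aligned}$$

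The errors inside the sums are the forces exerted by later terms of $Z$. They carry a factor of at most $s_2/s_1^2$, $s_3/s_2^2$ or $s/s_3^2$.

Assume $\tau_t\le T+2$. The first line gives $|\hat\tau-\tau|=\mathcal O^*(s_1)$ at all times up to $t$. Substituting this in the second line gives $|\hat w_i-w_i|=\mathcal O^*(s_1)$. The third line then gives $|\hat W_{il}-W_{il}|=\mathcal O^*(s_1)$. The constants do not depend on $t$, because each line uses only the preceding lines.

For large $b$, all these errors are at most $\delta_*/8$, and so the assumed ranges hold at time $t$ as well. By induction, the rescaled coordinates are within $\delta_*/8$ of the reading whenever $\tau_t\le T+2$. This proves (a).

If $\tau_t>T+2$, let $t_0\le t$ be the first time with this property. The rescaled force on $\hat\tau$ is $1+\mathcal O^*(s_1)$ before $t_0$, and it is always nonnegative. By monotonicity of $h$,

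$$\hat\tau(t)\ge\big(1-\mathcal O^*(s_1)\big)\tau_{t_0}-\mathcal O^*(s_1)\ge T+1,$$

so $\Gamma(\mathbf q(t))=1$.

Consequently, $\Gamma(\mathbf q(t))<1$ implies $\tau_t\le T+2$. The reading is then within $\delta_*/2+\delta_*/8$ of a point of $\mathcal A$. Lemma 3 gives $G_t\le2(2e^{3L})^4$, which is (b). □

## C Proof of the Lower Bound

### C.1 Proof of Lemma 5

We have $\phi'=\mathcal O(\lambda^2)$, $\phi''=\mathcal O(\lambda)$ and $\phi'''=\mathcal O(1)$. So each term $\pi_jS(a_j,\mathbf q_j)$ has second derivative $\mathcal O(\lambda)$ and third derivative $\mathcal O(1)$. Terms whose indices have the same parity use disjoint variables. The same bounds therefore hold for the first sum in Eq. (7).

On $\|\mathbf u\|^2\le2$, the function $\sum_j\psi_ju_j^2$ lies in $[0,2]$ and has a bounded gradient. Its second and third derivatives are bounded by the same parity argument. The cutoff has bounded derivatives and vanishes outside this set. This proves the bounds on $F$ and its derivatives.

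If $a_n\le2$, let $j\ge1$ be the first index with $a_j\le2$. Then $\psi_j=1$. When $\|\mathbf u\|<1$, it follows that $\partial^2F/\partial u_j^2=-1$. □

### C.2 Proof of Lemma 6

We use induction on $t$, adding the claim

$$G_t[\psi_j]\le d^{1/40}\quad\text{for all }j.\tag{13}$$

Assume that all claims hold before time $t$. At those times $\|\mathbf u\|\le\sqrt n\,\nu<1$, and the last term of Eq. (7) exerts a force $\mathcal O(\nu^2)$ on each lever. Since $\sum_kh_{t,k}\le4N^2$, its total effect is at most $\zeta/2$.

Fix $j$. At all times up to $t$, with errors of at most $\zeta$ in each coordinate,

$$\begin{aligned}u_j(t)&\approx\sum_kh_{t,k}\,\psi_ju_j,\qquad\qquad\mathbf q_j(t)\approx\sum_kh_{t,k}\,\pi_j\nabla_{\mathbf q}Z(a_j,\mathbf q_j),\\ a_j(t)&\approx\sum_kh_{t,k}\Big[\pi_j\phi'(a_j)+\pi_js\,\Gamma(\mathbf q_j)\operatorname{sat}_4'(a_j)+\sigma'(a_j-1)S(a_{j+1},\mathbf q_{j+1})\Big].\end{aligned}\tag{14}$$

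The summands are evaluated at time $k$. The last term in the bracket is absent for $j=n$. The last two terms are nonnegative.

The array $h_{t,k}\pi_j(k)$ is monotone, and $\zeta\le s$ for large $d$. So Lemma 4 applies to $\mathbf q_j$ with this array, whose growth factor is $G[\pi_j]$.

Among the times $k<t$, let

$$I_1=\{k:\Gamma(\mathbf q_j(k))<1\},\qquad I=\{k:\Gamma(\mathbf q_j(k))=1,\ a_j(k)<3\}.$$

Outside $I_1\cup I$ we have $\psi_j=0$. For $p\le t$, put

$$D_p=\sum_{k\in I}h_{p,k}\pi_j(k)\big(s+\min\{\lambda a_j(k)^+,\lambda^2\}\big).$$

Since $\phi'(a_j(k))\ge-\nu$, Eq. (14) gives

$$a_j(p)\ge D_p-\zeta-4N^2\nu\ge D_p-s/2.$$

Hence $D_k\le4$ for $k\in I$, and

$$D_p\ge\sum_{k\in I}h_{p,k}\pi_j(k)\big(s/2+\min\{\lambda D_k,\lambda^2\}\big).\tag{15}$$

Split $I$ into $I_2=\{k\in I:D_k\le\lambda\}$ and $I_3=I\setminus I_2$. Let $c^i_k=\pi_j(k)\mathbf 1_{k\in I_i}$ for $i=1,2,3$. We bound $G_k[c^i]$ at the times $k\in I_i$.

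- *The stopwatch is running.* For $k\in I_1$, Lemma 4(b) gives $G_k[c^1]\le G_k[\pi_j]\le32e^{12L}$.
- *The lever leaves its equilibrium.* By Eq. (15), the sequence $X_p=1+2\lambda D_p/s$ satisfies $X_p\ge1+\sum_kh_{p,k}\lambda c^2_kX_k$. For $k\in I_2$, Lemma 2(a) and (c) give
$$G_k[c^2]\le G_k[\lambda c^2]^{\lceil1/\lambda\rceil}\le(1+2/s)^{\lceil\sqrt L\rceil}\le e^L.$$
- *The lever slides.* For $k\in I_3$, Eq. (15) gives $\lambda^2\tau_k[c^3]\le D_k\le4$. Thus $G_k[c^3]\le e^{4L}$ by Lemma 2(b).

The recursion for $G_t[c^i]$ involves only the times in $I_i$. So $G_t[c^i]$ is at most $5N^2$ times the corresponding bound above. Since $\psi_j\le c^1+c^2+c^3$, Lemma 2(c) yields

$$G_t[\psi_j]\le4000\,N^6e^{17L}\le4000\,d^{0.023}\le d^{1/40}.$$

This proves Eq. (13). By Eq. (14) and Lemma 2(a), we get $|u_j(t)|\le\zeta G_t[\psi_j]\le\nu$.

Finally, $\pi_j=\psi_j$ whenever $a_j<0$. The negative part of $a_j$ therefore satisfies $a_j^-(p)\le\zeta+\sum_kh_{p,k}\psi_j(k)a_j^-(k)$ for $p\le t$. Hence $a_j^-(t)\le\nu$ as well. □

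### C.3 Proof of Lemma 7

For $1\le j\le n+1$, let $t_j$ be the first time with $a_{j-1}>1$, or $\infty$ if there is none up to $N$. Then $t_1=0$. It suffices to prove that $t_{j+1}>t_j+L\sqrt\kappa$ whenever $t_j$ is finite.

The gate $\pi_j$ vanishes before $t_j$. For $0\le p\le L\sqrt\kappa$, Eq. (8) gives

$$\tau_{t_j+p}[\pi_j]\le\frac{2p(p+1)}\kappa\le4L^2.$$

With $q=3/\sqrt\kappa$, we also have $G_{t_j+p}[\pi_j]\le2e^{qp}\le2e^{3L}$. This follows by induction on $p$, since $\sum_{i\ge1}ie^{-qi}\le q^{-2}$ and

$$1+\frac8\kappa e^{qp}\sum_{i\ge1}ie^{-qi}\le1+\frac89e^{qp}\le2e^{qp}.$$

By Lemma 4(a), $\Gamma(\mathbf q_j(t))=0$ for all $t\le t_j+L\sqrt\kappa$. During this period, as long as $a_j\le1$, the bracket in Eq. (14) equals $\psi_j\phi'(a_j)$. Its absolute value is at most $\psi_j|a_j|$. Induction and Eq. (13) give

$$|a_j(t)|\le\zeta G_t[\psi_j]\le\nu<1$$

throughout the period. □

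### C.4 Proof of Theorem 1

Let $R=2C_0$, $n=\lfloor KL/(40R^2)\rfloor$ and $N=\lfloor nL\sqrt\kappa\rfloor$. Recall that $\kappa K=\ell\Delta_f/\epsilon^2$. If $C$ is large, then $d$ is large, $n\le N\le d^{1/1000}$, and $n(M+2)\le d^{1/500}$. Also, $N=\Omega(K\sqrt\kappa\log^2d)$.

Regard $F$ as a function on $\mathbb R^d$ that ignores the remaining coordinates, and put

$$f(\mathbf x)=2R^2F(\mathbf x/R).$$

By Lemma 5, the Hessian of $f$ is 1-Lipschitz and has norm at most $2C_0\le\kappa$. Moreover,

$$f(\mathbf 0)-\inf f\le2R^2(1+10n/L)\le K.$$

Each coordinate of a uniform unit vector exceeds $d^{-3/8}$ in absolute value with probability at most $2\exp(-d^{1/4}/2)$. With probability at least $1-1/d$, we therefore have $\|\boldsymbol\xi_k\|_\infty\le d^{-3/8}$ for all $k\le N$. This event does not depend on the method.

On this event, every sequence of the form (3) satisfies

$$\Big\|\frac{\mathbf y_t}R+\sum_k2h_{t,k}\nabla F\Big(\frac{\mathbf y_k}R\Big)\Big\|_\infty\le(N+1+2N^2)\,d^{-1/4}\le\frac\zeta2.$$

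So Eq. (8) holds for $\mathbf y_t/R$ with the array $2h$. By Lemmas 6 and 7, these points lie in the convex set $\{\|\mathbf u\|<1,\ a_n\le1\}$ for all $t\le N$. Lemma 5 gives $\lambda_{\min}(\nabla^2f)\le-2$ on the convex hull of $\mathbf y_0,\dots,\mathbf y_N$. □

### C.5 Proof of Corollary 1

We work on the same event and show by induction that Eq. (9) fails at every iteration $t\ge1$ with $3t+2\le N$. If it has failed so far, the points up to $\tilde{\mathbf x}_t$ satisfy Definition 4. So Lemmas 6 and 7 apply to them. Moreover,

$$\mathbf v_t=-\eta\sum_{k<t}\beta^{t-1-k}\hat\nabla f(\tilde{\mathbf x}_k).$$

The $\mathbf u$-part $\mathbf v_t^u$ of this vector has norm $\mathcal O(N\sqrt n\,\nu)\le d^{-1/6}$.

Next we bound $\|\mathbf v_t\|$ from below. At all these points, the entries of $-\hat\nabla f$ along the levers and along the first coordinates of the stopwatches are at least $-\mathcal O(\nu)$. At $\tilde{\mathbf x}_{t-1}/R$, take the first $j\ge1$ with $a_j\le2$, so that $\pi_j=1$.

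If $\Gamma(\mathbf q_j)=1$, the entry along $a_j$ is at least $s-\mathcal O(\nu)$. Otherwise, by Lemma 4, the same holds along the first coordinate of $\mathbf q_j$. In both cases, for large $C$,

$$\|\mathbf v_t\|\ge\eta\big(s-\mathcal O(N\nu)\big)\ge d^{-1/100}.$$

On the segment from $\mathbf x_t$ to $\tilde{\mathbf x}_t$, the Hessian of $f$ is $-2\operatorname{diag}(\psi_j)$ on the $\mathbf u$-block, plus a matrix of norm $\mathcal O(\lambda)$. The estimation error is supported on $n(M+2)$ coordinates, so its norm is at most $d^{-1/5}$. Hence

$$f(\mathbf x_t)-f(\tilde{\mathbf x}_t)-\langle\hat\nabla f(\tilde{\mathbf x}_t),\mathbf x_t-\tilde{\mathbf x}_t\rangle\ge-\mathcal O(\lambda)\|\mathbf v_t\|^2-\|\mathbf v_t^u\|^2-d^{-1/5}\|\mathbf v_t\|.$$

Since $\beta\ge3/4$, the right side exceeds $-\beta^2\|\mathbf v_t\|^2/8$ for large $d$. So Eq. (9) fails, and Theorem 1 applies to the whole run. □

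## D Proof of Main Results of Algorithm 1

By Lemma 1 and Eq. (10), every error $\boldsymbol\delta_k=\hat\nabla f(\mathbf x_k)-\nabla f(\mathbf x_k)$ has norm at most

$$\bar e:=\frac{r_*}{100\mathscr T}\le\frac B{30\mathscr T}.$$

We also use $\eta=4\theta^2\le\theta$. By Cauchy–Schwarz, an epoch that reaches Line 4 has path length $\sum_k\|\mathbf v_k\|\le B$.

### D.1 Proof of Lemma 8

We use an energy in which the second-order Taylor terms cancel, in the spirit of Marumo & Takeda (2024). Put $\mathbf x_{-1}=\mathbf x_0$, $f_k=f(\mathbf x_k)$ and

$$b_k=f_k-f_{k-1}-\langle\nabla f(\mathbf x_{k-1}),\mathbf v_k\rangle,\qquad b'_k=f_{k-1}-f_k+\langle\nabla f(\mathbf x_k),\mathbf v_k\rangle.$$

Taylor's formula gives $\eta|b_k|,\ \eta|b'_k|\le\|\mathbf v_k\|^2/8$ and $|b_k-b'_k|\le\|\mathbf v_k\|^3/6$. Define

$$E_k=\eta(f_k+\beta f_{k-1})+\|\mathbf v_k\|^2-\eta b_k.$$

Take the inner product of $\mathbf v_{k+1}-\beta\mathbf v_k=-\eta\hat\nabla f(\mathbf x_k)$ with $\mathbf v_{k+1}+\beta\mathbf v_k$. This yields

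$$E_{k+1}-E_k=-(1-\beta^2)\|\mathbf v_k\|^2+\eta(b_k-\beta b'_k)-\eta\langle\boldsymbol\delta_k,\mathbf v_{k+1}+\beta\mathbf v_k\rangle.$$

Let the restart occur at time $t$. For $k<t$ we have $\|\mathbf v_k\|\le1$, so the first two terms on the right sum to at most $-\frac23\theta\|\mathbf v_k\|^2$.

For the last step, smoothness gives

$$f(\mathbf z^+)\le f_t-\frac\eta2\|\nabla f(\mathbf x_t)\|^2+\frac\eta2\bar e^2,\qquad\eta(f_t-f_{t-1})\le\eta^2\|\nabla f(\mathbf x_t)\|^2+\frac38\|\mathbf v_t\|^2.$$

Together, these imply

$$(1+\beta)\eta f(\mathbf z^+)\le E_t-\tfrac12\|\mathbf v_t\|^2+\eta^2\bar e^2.$$

Let $\Sigma=\sum_{k\le t}\|\mathbf v_k\|^2>B^2/\mathscr T$. Since $E_0=(1+\beta)\eta f_0$, summation gives

$$(1+\beta)\eta\big(f(\mathbf z^+)-f_0\big)\le-\frac23\theta\Sigma+2\eta\bar e\sqrt{\mathscr T\Sigma}+\eta^2\bar e^2\le-\frac\theta2\Sigma.$$

Thus $f_0-f(\mathbf z^+)\ge\theta B^2/(4\eta\mathscr T)=\mathscr E$. □

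### D.2 Proof of Lemma 9

We use the coupling of Jin et al. (2017). To control it, we prove a momentum version of the monotonicity of Rayleigh quotients in the power method.

Let $\mathbf e$ be a unit eigenvector for the smallest eigenvalue of $\nabla^2f(\mathbf z)$. Suppose that two epochs start at points differing by a multiple of $\mathbf e$ of length at least $r_*$, and that both reach Line 4. Their difference $\mathbf p_k$ satisfies $\mathbf p_{-1}=\mathbf p_0$ and

$$\mathbf p_{k+1}+\beta\mathbf p_{k-1}=\mathbf A_k\mathbf p_k+\boldsymbol\varepsilon_k,\qquad\mathbf A_k=(1+\beta)\mathbf I-\eta\mathbf H_k,\qquad\|\boldsymbol\varepsilon_k\|\le2\eta\bar e.\tag{16}$$

Here $\mathbf H_k$ is the average Hessian on the segment between the two iterates. The bound on path lengths gives $\sum_k\|\mathbf H_{k+1}-\mathbf H_k\|\le B$.

Put $n_k=\|\mathbf p_k\|$, $\hat{\mathbf p}_k=\mathbf p_k/n_k$ and $\alpha_k=\langle\mathbf A_k\hat{\mathbf p}_k,\hat{\mathbf p}_{k-1}\rangle$. We prove by induction that $n_k\ge n_{k-1}\ge r_*$ and

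$$\alpha_k\ge1+\beta+\eta\Big(\frac12-r-\sum_{i<k}\|\mathbf H_{i+1}-\mathbf H_i\|-\frac{4k\bar e}{r_*}\Big).\tag{17}$$

Both claims hold for $k=0$. The right side of Eq. (17) is at least $1+\beta+0.4\eta$. Pairing Eq. (16) with $\hat{\mathbf p}_{k-1}$ therefore gives

$$n_{k+1}-n_k\ge\beta(n_k-n_{k-1})+\theta^2n_k\ge0.\tag{18}$$

Now pair Eq. (16) with $\hat{\mathbf p}_{k+1}-\hat{\mathbf p}_{k-1}$. The left side becomes

$$\big(1-\langle\hat{\mathbf p}_{k+1},\hat{\mathbf p}_{k-1}\rangle\big)(n_{k+1}-\beta n_{k-1})\ge0.$$

Hence $\langle\mathbf A_k\hat{\mathbf p}_k,\hat{\mathbf p}_{k+1}\rangle\ge\alpha_k-4\eta\bar e/r_*$. Since $\mathbf A_k$ is symmetric, replacing it by $\mathbf A_{k+1}$ proves Eq. (17) for $k+1$.

Let $i_0=\lceil1/\theta\rceil$. By Eq. (18), we have $n_{k+i}-n_{k+i-1}\ge\theta n_k/2$ for $i\ge i_0$. So $n_{k+3i_0}\ge2n_k$.

We have $\log(1/r_*)=\mathcal O(\Lambda+\log C)$. For large $C$, it follows that $n_{\mathscr T}>1$. This contradicts $n_{\mathscr T}\le2r+2B$.

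Thus, on every line parallel to $\mathbf e$, the starting points that lead to Line 4 have diameter at most $r_*$. Let $V_d(r)$ be the volume of the $d$-dimensional ball of radius $r$. The probability of these starting points is at most

$$\frac{r_*V_{d-1}(r)}{V_d(r)}\le\frac{r_*\sqrt d}r=\frac\delta J.\qquad\square$$

### D.3 Proof of Theorem 2

Algorithm 1 is a heavy-ball method with $\beta_t\in\{0,\beta\}$, and its output is an average of iterates. By Eq. (10), it satisfies Definition 4.

*Running time.* While $f(\mathbf z)-\inf f\le K$, smoothness gives $\|\nabla f(\mathbf z)\|\le\sqrt{2\kappa K}$. A perturbation then increases $f$ by at most

$$r\sqrt{2\kappa K}+\kappa r^2/2\le\mathscr E/2.$$

By Lemma 8, each restart lowers $f(\mathbf z)$ by at least $\mathscr E/2$. There are therefore at most $J$ epochs, and at most $2dJ(\mathscr T+1)=\mathcal O(dK\sqrt\kappa\Lambda^2)$ queries.

*Gradient.* Let $\bar{\mathbf x}$ be the output. In the last epoch, $\|\mathbf v_{t^*}\|\le2B/\mathscr T\le2\theta B$ and

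$$\eta\sum_{k<t^*}\hat\nabla f(\mathbf x_k)=-\mathbf v_{t^*}-\theta\sum_{k<t^*}\mathbf v_k.$$

Since $t^*\ge1/(2\theta)$, the average of these estimates has norm at most $6\theta^2B/\eta=3B/2$. All $\mathbf x_k$ are within $B$ of $\bar{\mathbf x}$, and the linear Taylor terms at $\bar{\mathbf x}$ average to zero. Therefore

$$\|\nabla f(\bar{\mathbf x})\|\le3B/2+\bar e+B^2/2\le1.$$

*Curvature.* By Lemma 9 and a union bound, the last epoch has $\lambda_{\min}(\nabla^2f(\mathbf z))>-1/2$ with probability at least $1-\delta$. In that case,

$$\lambda_{\min}(\nabla^2f(\bar{\mathbf x}))\ge-1/2-r-B\ge-1.\qquad\square$$
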